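\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title[Chemo-repulsion with superquadratic production]{On a bi-dimensional chemo-repulsion model with superquadratic production}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Chemo-repulsion, nonlinear production, strong solutions, bilinear control, blow-up.}

\begin{abstract}
We consider the Neumann problem for
$$
\partial_tu-\Delta u=\nabla\cdot(u\nabla v),\qquad \partial_tv-\Delta v+v=u^p+fv\,1_{\Omega_c}
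$$
in a smooth bounded domain $\Omega\subset\R^2$, with a control $f\in L^q$, $q>2$. Strong solutions are known to be global for $p\le2$, and the case $p>2$ was left open. For every $p>1$ we prove that the strong solution persists as long as $u^{p-1}$ is integrable in space-time over one arbitrarily small subdomain. We obtain global solutions for $p\le3$ under radial symmetry, for all $p$ if the control is small in terms of the data, and an existence result for optimal controls. Our main result is that unconditional global existence is false for every $p>3$. If $p>2q-1$ and $\Omega_c=\Omega$, then in every such domain, and from all admissible data with $u_0\not\equiv0$, some $f\in L^q$ makes $\min v$ blow up in an arbitrarily short time. For $2<p\le3$, the case of large controls without symmetry remains open.
\end{abstract}
\maketitle

\section{Introduction}

Cells that release a repellent need not do so in proportion to their density, and a power law is the simplest way to model this. If the repellent is also regulated from outside through its growth rate, one is led to the following system in $Q:=(0,T)\times\Omega$:
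\begin{equation}\label{eq1}
\left\{\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c}.
\end{array}\right.
\end{equation}
The domain $\Omega\subset\R^2$ is bounded, $u$ is the cell density, $v$ is the concentration of the signal, and $p>1$. The bilinear control $f$ acts on $\Omega_c\subseteq\Omega$. We impose
\begin{equation}\label{eq2}
u(0)=u_0\ge0,\quad v(0)=v_0\ge0\ \text{ in }\Omega,\qquad \partial_{\bf n}u=\partial_{\bf n}v=0\ \text{ on }(0,T)\times\partial\Omega .
\end{equation}

Without control, global regularity in planar domains was proved by Cie\'slak, Lauren\c cot and Morales-Rodrigo \cite{CLM} for $p=1$, and in \cite{GRR} for $p=2$. The controlled problem with $p=1$ was solved in \cite{GMR}. Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa \cite{GMV} obtained a unique global strong solution for $1<p\le2$ and every $f\in L^{2+\varepsilon}$. They stated the case $p>2$ as an open problem. The obstacle is that the natural energy does not contain the mean of $v$, while the term $fv$ feeds this mean back into the energy. In the recent three-dimensional work \cite{GMRV}, the same obstacle restricts weak solutions to $p\le5/3$, and larger exponents are reached by adding a logistic term. We know of no published result that decides the planar problem for any $p>2$.

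We first extend the existence theorem of \cite{GMV} to a statement for all $p>1$ (Theorem \ref{existence}). A solution can break down at time $T^*$ only if $\int_0^{T^*}\!\int_\omega u^{p-1}=\infty$ for \emph{every} nonempty open $\omega\subset\Omega$. For $p\le2$ this is excluded by conservation of mass. We also exclude it for $p\le3$ in the radial case, and for all $p$ when $f$ is small in terms of the data. The same estimate yields optimal controls for a suitable tracking cost (Corollary \ref{optimal}).

Our main result, Theorem \ref{blowup}, answers the question of \cite{GMV} in the negative for every $p>3$. If $2<q<(p+1)/2$ and $\Omega_c=\Omega$, a control in $L^q(Q)$ can make $v$ blow up at all points of $\Omega$ at once. We do not settle the range $2<p\le3$ for general data and controls. Nor do we prove blow-up for bounded controls, or for a proper control subdomain.

Here is the heuristic behind the blow-up. Pack the cells into an aggregate of diameter $1/L$ and density about $L^2$. It can slide with speed $V\simeq L^p$ down the slope of the signal that it is producing, and it raises the mean of $v$ at the rate $L^{2p-2}$. To hold it together, one needs $|fv|\simeq V^2$ only in a layer of width $1/V$ along its edge. Thus $\|fv\|_{L^q}^q\simeq V^{2q-1}/L$, which is much smaller than $L^{(2p-2)q}$ precisely when $p>2q-1$. By Theorem \ref{existence}, the aggregate has to visit every subdomain. Most of the work consists in making it turn at almost no cost and deposit the signal evenly over $\Omega$.

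Several ideas have precedents. The energy inequality is that of \cite{GRR,GMV}. Building a singularity in infinitely many stages, with the errors placed in a force, is familiar from fluid equations; see \cite{CMZ}. The cost of sustaining a non-entropic shock by a control is studied for scalar conservation laws in \cite{BBMN}. Harmonic potentials are used to steer patches of fluid in \cite{GH}, and covering a region by walking around a spanning tree is a device from \cite{GR}.

Section \ref{sec2} contains the notation and the statements. Section \ref{sec3} proves the existence results. In Section \ref{sec4} we construct the travelling aggregate, and in Section \ref{sec5} we use it to prove blow-up.

\section{Preliminaries and main results}\label{sec2}

Throughout, $\Omega\subset\R^2$ is a bounded domain of class $C^{2,1}$, $q>2$, $Q_c=(0,T)\times\Omega_c$ and $m_0=\int_\Omega u_0$. Controls are extended by zero outside $Q_c$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $B_r$ for the disc of radius $r$ about the origin. The letters $c,C$ denote positive constants, and $a\simeq b$ means $cb\le a\le Cb$. For $2\le s<\infty$ let
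$$
X_s:=\{v\in L^s(0,T;W^{2,s}(\Omega)):\ \partial_tv\in L^s(Q),\ \partial_{\bf n}v=0\},\qquad \mathcal T_s:=\{v(0):v\in X_s\}.
$$
Thus $\mathcal T_2=H^1(\Omega)$, and $\mathcal T_q=W^{2-2/q,q}(\Omega)$ for $2<q<3$. For $q=2+\varepsilon$ with $\varepsilon$ small, this is the setting of \cite{GMV}. We use the same notation on other time intervals.

By maximal regularity \cite[Theorem 10.22]{FN}, the map $v\mapsto(\partial_tv-\Delta v+v,v(0))$ is an isomorphism from $X_s$ onto $L^s(Q)\times\mathcal T_s$. We also use the standard facts
\begin{equation}\label{emb}
\|z\|_4^2\le C\|z\|_{H^1}\|z\|_2,\qquad X_2\hookrightarrow C(H^1)\cap L^4(W^{1,4}),\qquad X_q\hookrightarrow C(\overline Q)\cap L^2(W^{1,\infty}).
\end{equation}
Let $u\ge0$ have mass $m_0$ and let $s>1$. The first inequality in \eqref{emb} reads $\int u^{2s}\le C\|u^{s/2}\|_{H^1}^2\int u^s$. Interpolating $L^s$ between $L^1$ and $L^{2s}$, and then $L^{s+1}$ between $L^s$ and $L^{2s}$, we get
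\begin{equation}\label{GN}
\int_\Omega u^s\le Cm_0\|u^{s/2}\|_{H^1}^{2(s-1)/s},\qquad \int_\Omega u^{s+1}\le Cm_0\|u^{s/2}\|_{H^1}^2 .
\end{equation}

\begin{definition}\label{def}
Let $f\in L^q(Q_c)$, $0\le u_0\in H^1(\Omega)$ and $0\le v_0\in\mathcal T_q$. A strong solution in $(0,T)$ is a pair of nonnegative functions $(u,v)\in X_2\times X_q$ that satisfies \eqref{eq1} a.e.\ in $Q$, together with \eqref{eq2}.
\end{definition}

\begin{theorem}[Existence and continuation]\label{existence}
Let $p>1$, and let $f,u_0,v_0$ be as in Definition \ref{def}. Either there is a unique strong solution in $(0,T)$, or there are $T^*\in(0,T]$ and a unique pair $(u,v)$ that is a strong solution in $(0,T')$ for all $T'<T^*$, and for this pair
\begin{equation}\label{crit}
\int_0^{T^*}\!\!\int_\omega u^{p-1}=\infty\quad\text{for every nonempty open set }\omega\subset\Omega .
\end{equation}
The first alternative holds in each of the following cases:
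\begin{itemize}
\item[(a)] $p\le2$ (this case is due to \cite{GMV});
\item[(b)] $p\le3$, $\Omega$ is a disc or an annulus, and $u_0$, $v_0$, $f1_{\Omega_c}$ are radial;
\item[(c)] $\|f\|_{L^q(Q_c)}\le\delta$, where $\delta>0$ depends on $p,q,\Omega,T,\|u_0\|_{H^1},\|v_0\|_{\mathcal T_q}$.
\end{itemize}
Moreover, for every nonempty open $\omega\subset\Omega$, a strong solution in $(0,T')$, $T'\le T$, satisfies
\begin{equation}\label{bound}
\|(u,v)\|_{X_2\times X_q}\le K\Big(\|u_0\|_{H^1}+\|v_0\|_{\mathcal T_q}+\|f\|_{L^q(Q_c)}+\int_0^{T'}\!\!\int_\omega u^{p-1}\Big),
\end{equation}
where $K$ is an increasing function determined by $p,q,\Omega,\omega,T$.
\end{theorem}

\begin{theorem}[Blow-up]\label{blowup}
Let $q>2$, $p>2q-1$, $\Omega_c=\Omega$ and $T>0$. Let $u_0,v_0$ be as in Definition \ref{def}, with $u_0\not\equiv0$. Then there are $f\in L^q(Q)$ and $T^*\in(0,T)$ such that the strong solution exists in $(0,T')$ for all $T'<T^*$, and
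\begin{equation}\label{bu}
\lim_{t\uparrow T^*}\min_{\overline\Omega}v(t)=\infty,\qquad \int_0^{T^*}\min_{\overline\Omega}v(t)\,dt=\infty .
\end{equation}
In particular, there is no strong solution in $(0,T)$. If $u_0$ is fixed and $v_0$ is a constant $M_0$, one can arrange that $T^*+\|f\|_{L^q(Q)}\to0$ as $M_0\to\infty$.
\end{theorem}

\begin{remark}
Theorem \ref{blowup} applies to every $p>3$, with $q=2+\varepsilon$ and $0<\varepsilon<(p-3)/2$. By \eqref{bu}, $v$ has no locally integrable continuation past $T^*$. The last assertion shows that $\delta$ in (c) cannot in general be independent of the data.
\end{remark}

To state the control problem, let $\Omega_d\subset\Omega$ be open and nonempty, $Q_d=(0,T)\times\Omega_d$ and $\alpha=\max\{2,p-1\}$. Given $u_d\in L^\alpha(Q_d)$, $v_d\in L^2(Q_d)$ and $\gamma_u,\gamma_v,\gamma_f\ge0$, set
$$
J(u,v,f)=\frac{\gamma_u}\alpha\int_{Q_d}|u-u_d|^\alpha+\frac{\gamma_v}2\int_{Q_d}|v-v_d|^2+\frac{\gamma_f}q\int_{Q_c}|f|^q .
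$$
For $p\le3$ this is exactly the functional of \cite{GMV}.

\begin{corollary}[Global optimal solution]\label{optimal}
Let $p>1$, $\gamma_u>0$, and let $u_0,v_0$ be as in Definition \ref{def}. Let $\mathcal F\subset L^q(Q_c)$ be closed and convex with $0\in\mathcal F$. Assume that $\gamma_f>0$ or that $\mathcal F$ is bounded. Then $J$ attains its minimum among the triples $(u,v,f)$ such that $f\in\mathcal F$ and $(u,v)$ is a strong solution in $(0,T)$ with control $f$.
\end{corollary}

We shall often regard the first equation of \eqref{eq1} as a linear equation for $u$.

\begin{lemma}\label{linear}
Let $v\in X_q$ and $0\le u_0\in H^1(\Omega)$. Then $\eqref{eq1}_1$ has a unique solution $u\in X_2$ with $u(0)=u_0$. It is nonnegative and has mass $m_0$. For $s>1$, with $C=C(s,m_0,\Omega)$,
\begin{gather}
\frac d{dt}\int u^s+\frac{4(s-1)}s\|\nabla u^{s/2}\|_2^2=-2(s-1)\int u^{s/2}\nabla u^{s/2}\cdot\nabla v=(s-1)\int u^s\Delta v,\label{Ls}\\
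\|u(t)\|_s\le\|u_0\|_s\exp\Big(C\int_0^t(1+\|\nabla v\|_4^4)\Big),\label{Ls1}\\
\|u(t)\|_s\le\max\big\{\|u_0\|_s,\ C(1+\|\nabla v\|^2_{L^\infty(Q)})\big\}.\label{Ls2}
\end{gather}
If $\bar u\in X_2$ and $e=\partial_t\bar u-\nabla\cdot(\nabla\bar u+\bar u\nabla v)$, then
\begin{equation}\label{kato}
\frac d{dt}\int(u-\bar u)_+\le\int(-e)_+,\qquad \frac d{dt}\|u-\bar u\|_1\le\|e\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{emb},
$$\|\nabla\cdot(u\nabla v)\|_{L^2(Q)}\le C(\|\nabla v\|_{L^4(Q)}+\|\Delta v\|_{L^q(Q)})(\|u\|_{X_2}+\|u(0)\|_{H^1}).$$
The first factor is small on short intervals, so maximal regularity gives existence and uniqueness. Testing with approximations of the sign function gives \eqref{kato}, and likewise $u\ge0$. Testing with $1$ gives the mass. Testing with $(u+\epsilon)^{s-1}$ and letting $\epsilon\to0$ gives \eqref{Ls}. Then \eqref{emb} and the Young and Gronwall inequalities give \eqref{Ls1}. Finally, by \eqref{Ls} and \eqref{GN}, $y=\int u^s$ satisfies $y'+cy^{s/(s-1)}\le C(1+\|\nabla v\|_\infty^2)y$, which implies \eqref{Ls2}.
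\end{proof}

\section{Existence and Uniqueness of Strong Solution}\label{sec3}

\begin{lemma}\label{apriori}
Let $(u,v)$ be a strong solution in $(0,T')$, $T'\le T$. Suppose that, for a nonempty open set $\omega\subset\Omega$ and some $\beta\in L^1(0,T')$,
\begin{equation}\label{hyp}
\Big(\int_\omega u^p\Big)^2\le\beta(t)\big(1+\|u^{p/2}\|_{H^1}^2\big).
\end{equation}
Then $\|(u,v)\|_{X_2\times X_q}$ is bounded in terms of $p,q,\Omega,\omega,T$, $\|\beta\|_{L^1}$ and the norms of $u_0,v_0,f$.
\end{lemma}

\begin{proof}
\step1 \emph{$v$ is bounded in $L^\infty(H^1)\cap L^2(H^2)$.}
Fix $0\le\varphi\in C_c^\infty(\omega)$ with $\int\varphi=1$, and put
$$
E=\frac1{p-1}\int u^p+\frac12\|\nabla v\|_2^2,\qquad \mu=\int v\varphi,\qquad Y=1+E+\mu^2 .
$$
By Poincar\'e's inequality, $\|v\|_{H^1}^2\le CY$. Test $\eqref{eq1}_2$ with $-\Delta v$ and add \eqref{Ls} for $s=p$, divided by $p-1$. The terms $\int u^p\Delta v$ cancel. Since $\|fv\|_2\le C\|f\|_q\|v\|_{H^1}$, we get
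\begin{equation}\label{energy}
E'+\frac4p\|\nabla u^{p/2}\|_2^2+\frac12\|\Delta v\|_2^2\le C\|f\|_q^2\,Y .
\end{equation}
Testing $\eqref{eq1}_2$ with $\varphi$ gives
\begin{equation}\label{mean}
\mu'\le C(1+\|f\|_q)Y^{1/2}+C\int_\omega u^p .
\end{equation}
Multiply \eqref{mean} by $2\mu\ge0$ and add \eqref{energy}. By \eqref{hyp} and Young's inequality,
$$Y'+\tfrac12\|\Delta v\|_2^2\le C(1+\|f\|_q^2+\beta)Y,$$
and Gronwall's lemma applies.

\step2 \emph{Higher regularity.}
By Step 1 and \eqref{emb}, $\nabla v$ is bounded in $L^4(Q)$. By \eqref{Ls1} and Sobolev's embedding, $u$ and $v$ are bounded in $L^\infty(L^s)$ for all $s<\infty$. So $u^p+fv$ is bounded in $L^{q_1}(Q)$ for $2<q_1<q$, and $v$ is bounded in $X_{q_1}$ and in $L^\infty(Q)$. A second use of maximal regularity bounds $v$ in $X_q$. Testing $\eqref{eq1}_1$ with $-\Delta u$ gives
$$
\frac d{dt}\|\nabla u\|_2^2+\|\Delta u\|_2^2\le C\|u\|_{2q/(q-2)}^2\|\Delta v\|_q^2+C(1+\|\nabla v\|_4^4)\|\nabla u\|_2^2 .
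$$
This inequality and the equation bound $u$ in $X_2$.
\end{proof}

\subsection{Proof of Theorem \ref{existence}}
\step1 \emph{Local existence and uniqueness.}
Let $v^0\in X_q$ solve $\partial_tv^0-\Delta v^0+v^0=0$ with $v^0(0)=v_0$. On a short interval $(0,t_0)$, consider the set of $v\in X_q$ with $v(0)=v_0$ and $\|v-v^0\|_{X_q}\le1$. Given such a $v$, let $u$ be as in Lemma \ref{linear}. Let $\mathcal Sv\in X_q$ solve $\partial_tz-\Delta z+z=u^p+fv$ with $z(0)=v_0$.

Put $s=pq$. By \eqref{Ls1}, $u$ is bounded in $L^\infty(L^s)$. For two functions $v_1,v_2$ in the set, testing the difference of the equations with $|u_1-u_2|^{s-2}(u_1-u_2)$ gives
$$
\frac d{dt}\|u_1-u_2\|_s^2\le C\|\nabla v_1\|_\infty^2\|u_1-u_2\|_s^2+C\|u_2\|_s^2\|\nabla(v_1-v_2)\|_\infty^2 .
$$
For functions vanishing at $t=0$, the embedding and maximal regularity constants are independent of $t_0\le T$. Hence both $\|\mathcal Sv-v^0\|_{X_q}$ and the Lipschitz constant of $\mathcal S$ are at most $C(t_0^{1/q}+\|f\|_{L^q((0,t_0)\times\Omega)})$. For small $t_0$ there is a unique fixed point. It is nonnegative, as one sees by testing with $v_-=\min\{v,0\}$ and using $\int fv_-^2\le C\|f\|_2\|v_-\|_2\|v_-\|_{H^1}$.

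Every strong solution lies in the above set for small $t_0$, and the argument can be restarted at any time. So there is a unique maximal solution. Either it is a strong solution in $(0,T)$, or its norm in $X_2\times X_q$ on $(0,T')$ is unbounded as $T'\uparrow T^*\le T$.

\step2 \emph{The criterion.}
By the Cauchy--Schwarz inequality and \eqref{GN}, condition \eqref{hyp} holds with $\beta=Cm_0\int_\omega u^{p-1}$. Lemma \ref{apriori} gives \eqref{bound}, and hence \eqref{crit}. In case (a), $\int u^{p-1}\le m_0+|\Omega|$, so \eqref{crit} is impossible.

\step3 \emph{Case \textup{(b)}.}
By uniqueness the solution is radial. Let $\omega\Subset\Omega$ be a concentric annulus, $z=u^{p/2}$ and $y=\int_\omega u^p$. The one-dimensional inequality $\|z\|_{L^\infty(\omega)}^2\le Cy^{1/2}\|z\|_{H^1}$ gives
$$y\le m_0\|u\|_{L^\infty(\omega)}^{p-1}\le C\big(y^{1/2}\|z\|_{H^1}\big)^{(p-1)/p}.$$
Thus $y\le C\|z\|_{H^1}^{2(p-1)/(p+1)}$. For $p\le3$ the exponent is at most $1$, so \eqref{hyp} holds with a constant $\beta$.

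\step4 \emph{Case \textup{(c)}.}
Let $\delta\le1$. As long as $E\le E(0)+1$, inequality \eqref{mean} and Gronwall's lemma give $Y\le K_0$, with $K_0$ independent of $f$. Then \eqref{energy} gives $E\le E(0)+CK_0\delta^2\le E(0)+\frac12$ for small $\delta$. So $E$ stays bounded, which excludes \eqref{crit}.\qed

\subsection{Proof of Corollary \ref{optimal}}
By (c), the control $f=0$ is admissible. Along a minimizing sequence, $f_j$ is bounded in $L^q(Q_c)$ and $\int_{Q_d}u_j^{p-1}$ is bounded. By \eqref{bound} with $\omega=\Omega_d$, a subsequence converges weakly in $X_2\times X_q\times L^q(Q_c)$. By the Aubin--Lions lemma, $u_j$ and $v_j$ converge strongly in $L^s(Q)$ for every $s<\infty$. So we can pass to the limit in $u_j\nabla v_j$, $u_j^p$ and $f_jv_j$, and the limit is a strong solution. Since $\mathcal F$ is weakly closed and $J$ is weakly lower semicontinuous, the limit is a minimizer.\qed

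\section{A travelling aggregate}\label{sec4}

From now on $p>2q-1$; in particular $p>3$. We construct approximate solutions of the system without diffusion,
\begin{equation}\label{inviscid}
\partial_\tau\rho=\nabla\cdot(\rho\nabla w),\qquad \partial_\tau w=\rho^p .
\end{equation}
The pair $\rho=1$, $w=\tau-y_1$ solves \eqref{inviscid}, and its particles move with velocity $e_1$. We shall cut out a bounded piece of this solution and guide it through the domain. Fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\mathsf R_\theta$ be the rotation by the angle $\theta$, and $\mathsf J=\mathsf R_{\pi/2}$.

\subsection{Turning a corner}
The next lemma provides a quarter turn that solves \eqref{inviscid} to any prescribed order along a curve. The turn restores the shape of the aggregate and lifts it by a prescribed height $\eta$.

\begin{lemma}\label{turn}
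Let $k\ge2$ and $\eta\in[0,1]$. There are $\phi(t,x)\in\R$ and $\Phi(t,\xi)\in\R^2$, defined for $t\in\R$, $x\in\R^2$ and $\xi$ in a fixed neighbourhood of $0$, and smooth in these variables and in $\eta$, with the following properties. Put $X(t)=\Phi(t,0)$ and $A(t)=D_\xi\Phi(t,0)$.
\begin{itemize}
\item[(i)] For $t\le0$, $\Phi=X+\xi$ and $\phi=-e_1\cdot(x-X)$. For $t\ge1$, $\Phi=X+\mathsf J\xi$ and $\phi=\eta-e_2\cdot(x-X)$.
\item[(ii)] $\dot X=Ae_1$, $\det A>0$ and $0\le\phi(t,X(t))\le\eta$. The curve $X$ does not depend on $k$ or $\eta$, and $\dot X\cdot\mathsf R_{\pi/8}e_1\ge c$.
\item[(iii)] $\partial_t\Phi+\nabla\phi(t,\Phi)=O(|\xi|^k)$ and $E:=(\partial_t\phi)(t,\Phi)-(\det D_\xi\Phi)^{-p}=O(|\xi|^k)$.
\end{itemize}
\end{lemma}

\begin{proof}
\step1 \emph{An affine flow.}
Let $\mu_1>1$ satisfy $\mu_1^{2+2/p}=3$, and define
\begin{gather*}
H=\eta\,\vartheta(5t),\qquad \theta=-\tfrac\pi4\vartheta(5t-1)+\tfrac{3\pi}4\vartheta(5t-3),\\
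\mu=1+(\mu_1-1)\big(\vartheta(5t-2)-\vartheta(5t-4)\big),\qquad b=\mu^{-1}(\mu^2+\dot H)^{-1/p},\\
\gamma=2\int_0^t\frac b\mu\,\dot\theta,\qquad
A=\mathsf R_\theta\begin{pmatrix}\mu&\mu\gamma\\0&b\end{pmatrix},\qquad X=\int_0^tAe_1 .
\end{gather*}
Then $\gamma(1)=2(-\frac\pi4+\frac13\cdot\frac{3\pi}4)=0$. So $A=I$ for $t\le0$ and $A=\mathsf J$ for $t\ge1$. Let $B=\dot AA^{-1}$. The off-diagonal entries of $\mathsf R_{-\theta}B\mathsf R_\theta$ are $\dot\theta$ and $\mu\dot\gamma/b-\dot\theta=\dot\theta$, so $B$ is symmetric. Hence $\Phi=X+A\xi$ is the flow of $-\nabla\phi$ for
$$\phi=H-\dot X\cdot(x-X)-\tfrac12(x-X)\cdot B(x-X).$$
Since $\ddot X=B\dot X$, the linear terms in $\partial_t\phi$ cancel, and
$$\partial_t\phi=\dot H+\mu^2+O(|x-X|^2)=(\det A)^{-p}+O(|x-X|^2).$$
As $-\pi/4\le\theta\le\pi/2$, this proves the lemma for $k=2$.

\step2 \emph{Higher order.}
Let $j\ge2$. Suppose that $\phi$ is as in (i), that its flow $\Phi$ satisfies (ii), and that
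$$
E=E_j(t,\xi)+O(|\xi|^{j+1}),\qquad \Phi(1,\xi)=X(1)+\mathsf J(\xi+Z(\xi))+O(|\xi|^{j+2}),
$$
where $E_j$ and $Z$ are homogeneous polynomials in $\xi$ of degrees $j$ and $j+1$. We show how to remove both. Note that $E_j=0$ for $t\le0$, and $E_j=p\,\nabla\cdot Z$ for $t\ge1$.

Add to $\phi$ a term $\varphi(t,x-X(t))$, where $\varphi(t,\cdot)$ is a homogeneous polynomial of degree $j+2$ that vanishes for $t\notin[0,1]$. The flow changes by $A\Psi+O(|\xi|^{j+2})$, where $\Psi(0,\cdot)=0$ and
\begin{equation}\label{Psi}
\partial_t\Psi=-A^{-1}(\nabla\varphi)(t,A\xi),\qquad \partial_t\nabla\cdot\Psi=-(\Delta\varphi)(t,A\xi).
\end{equation}
The function $(\partial_t\phi)(t,\Phi)$ changes by $O(|\xi|^{j+1})$. So $E_j$ becomes $E_j+p(\det A)^{-p}\nabla\cdot\Psi$. The Laplacian maps the homogeneous polynomials of degree $j+2$ onto those of degree $j$, so we may choose $\varphi$ with
$$(\Delta\varphi)(t,A\xi)=p^{-1}\partial_t\big[(\det A)^pE_j\big].$$
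The right side does vanish for $t\notin[0,1]$. This removes $E_j$. At $t=1$ it gives $\nabla\cdot(Z+\Psi(1,\cdot))=0$, so the new $Z$ equals $\mathsf J\nabla\Pi$ for a homogeneous polynomial $\Pi$ of degree $j+2$.

We now make a second correction, supported in $I_0=(\frac15,\frac25)$, where $\mu=b=1$. Let $g(t,\cdot)$ be a harmonic homogeneous polynomial of degree $j+2$, smooth in $t$ with compact support in $I_0$. Let $\varphi$ be its harmonic conjugate, $\nabla\varphi=\mathsf J\nabla g$. By \eqref{Psi}, this correction does not affect $E_j$. Since $A^{-1}\mathsf J=\mathsf JA^T$ on $I_0$, it replaces $\Pi$ by
$$\Pi-\int_{I_0}g(t,A(t)\xi)\,dt .$$
These integrals fill the space of homogeneous polynomials of degree $j+2$. Indeed, in complex notation $A\xi=e^{i\theta}(\xi_1+(\gamma+i)\xi_2)$ on $I_0$. A linear functional that annihilates all the integrals, once complexified, annihilates $(\xi_1+(\gamma+i)\xi_2)^{j+2}$ for every $\gamma\in(-\pi/2,0)$. It therefore annihilates every monomial. So we can make $\Pi=0$.

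Using fixed linear right inverses keeps both corrections smooth in $\eta$. After finitely many steps, $E=O(|\xi|^k)$ and $\Phi(1,\xi)-X(1)-\mathsf J\xi=O(|\xi|^{k+1})$. Finally, subtract $\vartheta(t)(\Phi(1,\xi)-X(1)-\mathsf J\xi)$ from $\Phi$. This gives (i) and preserves (ii) and (iii).
\end{proof}

\subsection{Sweeping the domain}
Let $L$ be large; constants will not depend on $L$. Put
$$\Omega_L=L\Omega,\qquad d=L^{1-p},\qquad \Lambda=(\log L)^2,\qquad \varepsilon_0=\tfrac12\min\{1,\,p+1-2q\}.$$
A quantity is called \emph{negligible} if it is $O(L^{-j})$ for every $j$. An example is $e^{-\Lambda}$.

Fix $\zeta\in C_c^\infty(B_3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_2$. Fix a smooth even function $a$, nonincreasing on $[0,\infty)$ and supported in $[-\frac34,\frac34]$, with $\sum_{l\in\Z}a(\cdot-l)=1$. The aggregate will have the shape $\mathcal D=\{|\xi_1|<a(\xi_2)\}$ and the profile $\rho_0$, where
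$$
\chi(\xi)=\vartheta\Big(\frac{a(\xi_2)-\sqrt{\xi_1^2+d^2}}d-2\Big),\qquad \rho_0=\frac{e^{\Lambda\chi}-1}{e^\Lambda-1}.
$$
The function $\chi$ is supported in $\{|\xi_1|\le a(\xi_2)-2d\}\subset B_2$, and equals $1$ on $\{|\xi_1|\le a(\xi_2)-4d\}\supset B_{1/4}$. It is nonincreasing along rays from the origin, and $|D^j\chi|\le C_jd^{-j}$. Moreover,
\begin{equation}\label{gibbs}
\nabla\rho_0-\rho_0\nabla(\Lambda\chi)=(e^\Lambda-1)^{-1}\Lambda\nabla\chi ,
\end{equation}
which is negligible in $C^1$. For functions $\rho,w,\psi$ of $(\tau,y)$ we define two errors:
\begin{align*}
\mathcal R(\tau)&=\int_{\Omega_L}|\partial_\tau\rho-\nabla\cdot(\rho\nabla w)|+|\nabla\cdot(\nabla\rho-\rho\nabla\psi)|,\\
\mathcal E(\tau)&=\int_{\Omega_L}\big(|\partial_\tau w-\rho^p|+d|\Delta w|+d|\partial_\tau\psi|+d^2|\Delta\psi|\big)^q .
\end{align*}

\begin{lemma}\label{sweep}
Let $\ell>0$. For all large $L$ there are $P\simeq L^2$, a point $y_0\in\Omega_L$ with $\dist(y_0,\partial\Omega_L)\ge cL$, and smooth functions $\rho\ge0$, $w$, $\psi$ on $\R\times\Omega_L$ such that:
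\begin{itemize}
\item[(i)] $\rho$, $\psi$ and $w-2\tau/P$ are $P$-periodic in $\tau$ and vanish near $\partial\Omega_L$;
\item[(ii)] $\rho(0,y)=\rho_0(y-y_0)$ and $\psi(0,y)=\Lambda\chi(y-y_0)$;
\item[(iii)] $\rho+|w-2\tau/P|+|\partial_\tau w|+|\nabla w|\le C$ and $|\psi|+d|\nabla\psi|\le C\Lambda$;
\item[(iv)] $\mathcal R(\tau)\le L^{-\ell}$ and $\mathcal E(\tau)\le CL^{2-2q-\varepsilon_0}$ for all $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be an even integer with $N\simeq L^{1/(2q+2)}$. The integer $k$ will be fixed at the end, independently of $L$.

\step1 \emph{A closed route.}
Consider the closed squares of side $2N$ centred at the points of $(2N\Z)^2+(\frac N2,\frac N2)$. Select those that meet $\{y\in\Omega_L:\dist(y,\partial\Omega_L)>10N\}$, which is a connected open set for large $L$. Joining the centres of selected squares that share a side gives a connected graph. Each maximal horizontal chain of this graph ends within distance $CN$ of $\partial\Omega_L$, so there are at most $CL/N$ such chains. Hence there is a spanning tree that contains all horizontal edges and at most $CL/N$ vertical ones.

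Let $\Gamma$ be the boundary of the $N/2$-neighbourhood of this tree in the maximum norm. It is a simple closed polygon along the lines of the grid $(N\Z)^2$. Its length is $\simeq L^2/N$, and $\dist(\Gamma,\partial\Omega_L)\ge7N$. Let $\mathcal G$ be the set of points of $\Omega_L$ at distance more than $20N$ from $\partial\Omega_L$ and from the vertical edges of the tree. Within distance $3N$ of $\mathcal G$, the polygon $\Gamma$ coincides with the lines $y_2\in N\Z$. Choose $\zeta_L\in C_c^\infty(\mathcal G)$ with values in $[0,1]$ such that
\begin{equation}\label{bad}
\|\zeta_L\|_{C^2}\le C,\qquad |\Omega_L\cap\{\zeta_L\ne1\}|\le CLN .
\end{equation}

The route consists of successive laps along $\Gamma+oe_2$, where the offset $o$ runs periodically through
$$0,2,\dots,N-2,\qquad N-1,N-3,\dots,1 .$$
We change laps at the middle of a fixed vertical side, whose length is thereby altered by at most $2$. Each of the two groups of $N/2$ laps is called a \emph{round}. We number the rounds by $j\in\Z$ so that the offsets of round $j$ have the parity of $j$. Near $\mathcal G$, round $j$ runs exactly once along each line $y_2\in j+2\Z$.

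\step2 \emph{The motion.}
On a side with direction $e$, let $\dot X=e$ and
$$\Phi(\tau,\xi)=X(\tau)+\xi_1e+\xi_2\mathsf Je,\qquad \phi(\tau,y)=H-e\cdot(y-X(\tau)),$$
with a constant $H$. At each corner we insert the turn of Lemma \ref{turn}, rescaled as $R\,\Phi(\tau/R,\xi/R)$ and $R\,\phi(\tau/R,y/R)$. We translate and rotate it to fit the two sides, and add a constant to $\phi$. For right turns we reflect it in both $y$ and $\xi$. We take $R=c_0N$, with $c_0$ so small that the turn stays within distance $N/10$ of the corner. We take $\eta=1/R$ at the first corner of each round, and $\eta=0$ at the others. Thus we may assume that $H=j$ on the straight horizontal parts of round $j$.

We obtain smooth $\Phi,\phi$ for all $\tau\in\R$, and a period $P\simeq L^2$, with
$$\Phi(\tau+P,\cdot)=\Phi(\tau,\cdot),\qquad \phi(\tau+P,\cdot)=\phi(\tau,\cdot)+2,\qquad |\phi(\tau,X(\tau))-2\tau/P|\le C.$$
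The matrices $A=D_\xi\Phi(\cdot,0)$ and $A^{-1}$ are bounded. So are the derivatives of $\phi$ at bounded distance from $X(\tau)$. Since $\dot X=Ae_1$, on every fixed bounded set of $(\tau-\sigma,\xi)$ we have
\begin{equation}\label{affine}
\Phi(\tau,\xi)=X(\sigma)+A(\sigma)\big((\tau-\sigma)e_1+\xi\big)+O(1/N)\quad\text{in }C^3 .
\end{equation}
The two expressions in Lemma \ref{turn}(iii) are now $O(N^{-k})$ in $C^1(B_3)$. At $y=\Phi(\tau,\xi)$, $\xi\in B_3$, define
$$\rho=\frac{\rho_0(\xi)}{\det D_\xi\Phi},\qquad \psi=\Lambda\chi(\xi)-\zeta(\xi)\log\det D_\xi\Phi,$$
and extend both functions by zero. The density $\rho$ is transported by the flow $\Phi$. Hence, using also \eqref{gibbs},
\begin{equation}\label{res}
|\partial_\tau\rho-\nabla\cdot(\rho\nabla\phi)|\le C\Lambda d^{-1}N^{-k},\qquad \nabla\cdot(\nabla\rho-\rho\nabla\psi)\ \text{is negligible}.
\end{equation}

\step3 \emph{The signal during one passage.}
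A \emph{passage} through $y$ is a pair $(\sigma,n)\in\R\times(-1,1)$ with $y=\Phi(\sigma,ne_2)$. Choose $P_1\simeq L^2/N$ so that the route covers less than half a lap in time $4P_1$. Nonadjacent sides of $\Gamma$ are at least $N$ apart. Together with Lemma \ref{turn}(ii), this gives
$$|X(\sigma)-X(\sigma')|\ge c\min\{|\sigma-\sigma'|,N\}\qquad\text{if }|\sigma-\sigma'|\le4P_1 .$$
By this and \eqref{affine}, distinct passages through the same point are more than $4P_1$ apart in time. So $(\tau,\sigma,n)\mapsto(\tau,\Phi(\sigma,ne_2))$ is a diffeomorphism from $\{|\tau-\sigma|<P_1,\ |n|<1\}$ onto an open set $\mathcal W$. On $\mathcal W$, the functions $\sigma$ and $n$ are locally independent of $\tau$, and their first and second derivatives are bounded.

Fix a passage through $y$. For $|\tau-\sigma|\le2$, by \eqref{affine}, the label $\xi=\Phi(\tau,\cdot)^{-1}(y)$ equals $(\sigma-\tau,n)+O(1/N)$ in $C^2$. Thus $\xi_1\pm a(\xi_2)$ decrease in $\tau$ at the rate $1+O(1/N)$. They vanish at unique times
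$$T_\pm=\sigma\pm a(n)+O(1/N),\qquad T_-\le T_+,$$
whose first and second derivatives in $y$ are bounded. The label lies in $\mathcal D$ exactly when $T_-<\tau<T_+$.

Let $S$ be smooth and convex, with $S(z)=z_+$ for $|z|\ge d$ and $S''\le C/d$. On $\mathcal W$ define
$$W(\tau,y)=\phi(\tau^*,y),\qquad \tau^*=T_-+S(\tau-T_-)-S(\tau-T_+)\in[T_-,T_+].$$
Then $W=\phi$ for $T_-+d\le\tau\le T_+-d$, and in particular near the support of $\rho$. Also $\partial_\tau W=0$ if $\tau\notin[T_--d,T_++d]$ or if $T_-=T_+$. The latter holds when $|n|\ge\frac78$. The edge layer
$$\Sigma(\tau)=\Phi\big(\tau,\{|\xi_2|\le2,\ \big||\xi_1|-a(\xi_2)\big|\le4d\}\big)$$
has area at most $Cd$. From the above and Lemma \ref{turn}(iii) we obtain, on $\mathcal W$,
\begin{equation}\label{West}
\begin{gathered}
|W-2\tau/P|+|\partial_\tau W|+|\nabla W|\le C,\qquad |\Delta W|\le C+Cd^{-1}1_{\Sigma(\tau)},\\
|\partial_\tau W-\rho^p|\le C1_{\Sigma(\tau)}+CN^{-k}1_{\Phi(\tau,B_3)} .
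\end{gathered}
\end{equation}

\step4 \emph{Successive passages fit together in $\mathcal G$.}
Let $a_j(y_2)=\sum_{l\in j+2\Z}a(y_2-l)$, so that $a_j+a_{j+1}=1$. A point $y\in\mathcal G$ has at most one passage in round $j$, and this passage is straight and horizontal. Hence $T_\pm=\sigma\pm a(n)$, $a(n)=a_j(y_2)$, and
\begin{equation}\label{wg}
W=j-a_j(y_2)+S(\tau-\sigma+a(n))-S(\tau-\sigma-a(n)).
\end{equation}
Define $w^g(\tau,y)$ by the right side of \eqref{wg} during the whole of round $j$. If there is no passage, then $a_j=0$ near $y_2$, and we put $w^g=j$.

During round $j$, the function $w^g$ goes from $j-a_j$ to $j+a_j=(j+1)-a_{j+1}$, which is its initial value in the next round. So $w^g$ is smooth on $\R\times\mathcal G$, and it satisfies the first line of \eqref{West}. At fixed $y$ it changes only within time $2$ of a passage with $|n|\le\frac34$. In particular, $w^g=W$ wherever both are defined.

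\step5 \emph{Gluing.}
Take $\Theta_0\in C_c^\infty(-1,1)$ with $\Theta_0=1$ on $[-\frac78,\frac78]$. Let $\Theta=\Theta_0(n)\Theta_0((\tau-\sigma)/P_1)$ on $\mathcal W$, and $\Theta=0$ elsewhere. Define
$$w=\Theta W+(1-\Theta)w^b,\qquad w^b=\zeta_Lw^g+(1-\zeta_L)\,2\tau/P .$$
Properties (i) and (iii) follow from the construction. We have $\Theta=1$ near the support of $\rho$, so $w=\phi$ there. We also have $\Theta=1$ wherever $\partial_\tau W\ne0$ or $\partial_\tau w^g\ne0$. Therefore, with $\partial_\tau W$ extended by zero,
$$\partial_\tau w=\partial_\tau W+(1-\Theta)(1-\zeta_L)\,2/P+(W-w^b)\,\partial_\tau\Theta .$$
The last two terms are $O(N/L^2)$, and by Step 4 they vanish where $\zeta_L=1$. Moreover,
$$d|\partial_\tau\psi|+d^2|\Delta\psi|\le C\Lambda1_{\Sigma(\tau)}+Cd.$$
From \eqref{bad} and \eqref{West} we get
$$\mathcal E\le C\big(\Lambda^qd+d^qL^2+N^{-kq}+N^{q+1}L^{1-2q}\big).$$
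Here $d\le L^{2-2q-2\varepsilon_0}$ and $N^{q+1}\le CL^{1/2}$. Also $d^qL^2\le d$, because $p>3$ and $q>2$. Together with \eqref{res}, this gives (iv) for $k$ large.

Finally, by \eqref{bad} there is a time $\tau_0$ at which $y_0=X(\tau_0)$ lies in $\mathcal G$ at distance at least $cL$ from $\partial\Omega_L$. At that time $\Phi=y_0\pm\xi$, and $\chi$ is even. Shifting time by $\tau_0$ and subtracting $2\tau_0/P$ from $w$ gives (ii).
\end{proof}

\section{Blow-up in the case $p>2q-1$}\label{sec5}

We prescribe $v$, let $u$ solve the first equation exactly, and read off $f$ from the second equation. Fix $m_0>0$, and put $s=pq$ and $\varepsilon_1=\varepsilon_0/(q+1)\le1/6$. To a large number $M$ we associate $L$ and $r$ by
$$M=L^{2p-2-\varepsilon_1},\qquad r=L^{-\varepsilon_1}.$$
The next lemma doubles the signal in a short time and at a small cost.

\begin{lemma}\label{stage}
There are $M_*$ and $C$, depending only on $p,q,\Omega,m_0$, with the following property. Let $M\ge M_*$, and let $0\le u_0\in H^1(\Omega)$ have mass $m_0$ and satisfy
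\begin{equation}\label{ind}
\|u_0\|_s\le r^{-4},\qquad \|u_0\|_{2s}\le L^{2p+1}.
\end{equation}
Then there are $t_1\in[r,Cr]$, $M'\in[2M,3M]$ and $v\in X_q$ on $(0,t_1)$, with $v(0)\equiv M$, $v(t_1)\equiv M'$ and $v\ge M/2$, such that the solution $u$ of Lemma \ref{linear} satisfies \eqref{ind} at time $t_1$, and
\begin{equation}\label{cost}
\int_0^{t_1}\!\!\int_\Omega|\partial_tv-\Delta v-u^p|^q\le CM^qr .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{sweep} with $\ell=\ell(p,q)$ to be fixed in Step 4. Translate the coordinates so that $y_0=0$; then $\dist(0,\partial\Omega)\ge c$. Put $\psi_r(x)=\Lambda\chi(x/r)$.

We define $v$ on consecutive time intervals, continuously in time. On each of them the formulas will show that $v\ge M/2$, $\partial_{\bf n}v=0$ and $|\nabla v|\le C\Lambda L^p$. By \eqref{Ls2}, it follows that $\|u(t)\|_{2s}\le L^{2p+1}$ at all times. We combine this bound with the inequality
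\begin{equation}\label{interp}
\|z\|_s\le\|z\|_1^{1/(2s-1)}\|z\|_{2s}^{(2s-2)/(2s-1)}.
\end{equation}

\step1 \emph{Gathering the cells.}
Let $\kappa=r^{-2}$, and let $h$ solve
$$-\Delta h+\kappa^2h=\kappa^2\zeta(\kappa x)\ \text{ in }\Omega,\qquad \partial_{\bf n}h=0 .$$
Then $0<h\le1$. Comparison with the Dirichlet problem in $B_{4/\kappa}$ gives $h\ge c$ on $B_{3/\kappa}$, so $|\Delta h|\le C\kappa^2h$ in $\Omega$. We apply Harnack's inequality and the local $W^{2,3}$ estimate on balls of radius $\simeq1/\kappa$; both hold up to a Neumann boundary. They give $|\nabla h|\le C\kappa h$. Consequently
$$|\log h|+|\nabla\log h|\le C\kappa,\qquad |\Delta\log h|\le C\kappa^2 .$$
Where $\Delta h=\kappa^2h$, the value of $h$ at the centre of a disc of radius $1/\kappa$ is a fixed fraction, less than $1$, of its mean over the boundary circle. By this and the maximum principle, $\sup_{\Omega\setminus B_\varrho}h$ decreases by a fixed factor whenever $\varrho\in[3/\kappa,r]$ increases by $1/\kappa$. So $h\le Ce^{-c/r}$ outside $B_{r/10}$.

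Take $v=M-2\vartheta(t/r^4)\log h$ for $0\le t\le r^4+r$. By \eqref{Ls2}, $\|u\|_s\le Cr^{-4}$. For $t\ge r^4$,
$$\frac d{dt}\int\frac uh=\int u\Big(\Delta\frac1h-\nabla v\cdot\nabla\frac1h\Big)=-\int\frac{u\,\Delta h}{h^2}\le-\kappa^2\int\frac uh+C\kappa^2 .$$
At the end of the interval, $\int u/h\le C+m_0e^{C\kappa-\kappa^2r}\le C$. Hence the mass outside $B_{r/10}$ is at most $Ce^{-c/r}$.

\step2 \emph{Changing the potential.}
During a time $r^4$, take $v=M-2(1-\beta)\log h-\beta\psi_r$, where $\beta(t)$ goes linearly from $0$ to $1$. Let $Y=\exp(\Lambda(1-\zeta(20x/r)))$. By Step 1, $\int uY\le C$ at the start. Since $\psi_r$ is constant on the support of $\nabla Y$, we have $|\Delta Y-\nabla v\cdot\nabla Y|\le Cr^{-4}Y$. So $\int uY\le C$ throughout, and the mass outside $B_{3r/20}$ is at most $Ce^{-\Lambda}$. By \eqref{Ls},
$$\frac d{dt}\int u^s\le Cr^{-4}\int u^s+C\Lambda L^{2p}\int_{\Omega\setminus B_{r/4}}u^s .$$
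The last term is negligible by \eqref{interp}. So we still have $\|u\|_s\le Cr^{-4}$.

\step3 \emph{Relaxation to the profile $\rho_0$.}
Keep $v=M-\psi_r$ for a time $r$. Let $\tilde u$ solve the same linear equation as $u$, starting from $\zeta(12x/r)u$. By Step 2, \eqref{kato} and \eqref{interp}, we have $0\le\tilde u\le u$, and $u-\tilde u$ is negligible in $L^1$ and in $L^s$.

Put $G=e^{\psi_r-\Lambda}\in[e^{-\Lambda},1]$ and $z=\tilde u/G$. Then $G\,\partial_tz=\nabla\cdot(G\nabla z)$, so $\int Gz^s$ is nonincreasing. Initially $z$ is supported where $G=1$. Hence
\begin{equation}\label{zs}
\int\tilde u^s\le\int Gz^s\le Cr^{-4s}.
\end{equation}
Let $\bar z=\int\tilde u/\int G$, which is constant in time. Then
$$\mathcal V:=\int G(z-\bar z)^2=\min_{b\in\R}\int G(z-b)^2\quad\text{satisfies}\quad \mathcal V'=-2\int G|\nabla z|^2.$$

Let $z_0\le Cr^{-2}$ be the mean of $z$ over $B_{r/4}$. For $e^{-\Lambda}<b<1$, the set $D_b=\{G>b\}$ is star-shaped with respect to $0$, and $B_{r/4}\subset D_b\subset B_{2r}$. Integrate along rays starting in $B_{r/4}\setminus B_{r/8}$, and then use Poincar\'e's inequality in $B_{r/4}$. This gives
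$$\int_{D_b}(z-z_0)^2\le C\int_{B_{r/4}}(z-z_0)^2+Cr^2\int_{D_b}|\nabla z|^2\le Cr^2\int_{D_b}|\nabla z|^2,$$
with an absolute constant $C$. Integrating in $b$, we find
$$\mathcal V\le Cr^2\int G|\nabla z|^2+e^{-\Lambda}\int_\Omega(z-z_0)^2 .$$
By \eqref{zs}, $\int z^2\le Ce^{2\Lambda/s}r^{-8}$. As $s>2$, the last term above is negligible. So $\mathcal V'\le-cr^{-2}\mathcal V$ up to a negligible term, and $\mathcal V\le Cr^{-8}$ initially. After the time $r$, $\mathcal V$ is negligible, and hence so is $\|\tilde u-\bar zG\|_1$. Since $G=\rho_0(\cdot/r)+O(e^{-\Lambda})$, we conclude that
\begin{equation}\label{prepared}
\big\|u-U(rL)^{-2}\rho_0(\cdot/r)\big\|_1\ \text{ is negligible},\qquad\text{where } U:=\frac{m_0L^2}{\int\rho_0}\simeq L^2 .
\end{equation}

\step4 \emph{Contraction, sweeping and expansion.}
Let $V=U^{p/2}\simeq L^p$ and $\nu=L/V\simeq d$. We use the variables $y=Lx$ and $\tau=VLt$, up to shifts in time. For a triple $(\hat\rho,\hat w,\hat\psi)$ we set
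$$v=M+\nu^{-1}\hat w-\hat\psi,\qquad u^*=U\hat\rho .$$
A direct computation gives
\begin{equation}\label{scaling}
\begin{aligned}
\partial_tu^*-\nabla_x\cdot(\nabla_xu^*+u^*\nabla_xv)&=UVL\big[\partial_\tau\hat\rho-\nabla\cdot(\hat\rho\nabla\hat w)-\nu\nabla\cdot(\nabla\hat\rho-\hat\rho\nabla\hat\psi)\big],\\
\partial_tv-\Delta_xv-(u^*)^p&=V^2\big[\partial_\tau\hat w-\hat\rho^p-\nu\Delta\hat w-\nu\partial_\tau\hat\psi+\nu^2\Delta\hat\psi\big].
\end{aligned}
\end{equation}
We use three triples in succession.

\emph{Contraction.} Let $\lambda(\tau)$ decrease from $rL$ to $1$ on $[0,\tau_1]$, with $(\lambda^2)'=-\vartheta(\tau)\vartheta(\tau_1-\tau)$. Thus $\tau_1\le L^2$. With $\xi=y/\lambda$, put
$$\hat\rho=\lambda^{-2}\rho_0(\xi),\qquad \hat\psi=\Lambda\chi(\xi),\qquad \hat w=-\tfrac12\lambda\lambda'\,|\xi|^2\zeta(\xi).$$
Then $\partial_\tau\hat\rho=\nabla\cdot(\hat\rho\nabla\hat w)$, so $\mathcal R$ is negligible by \eqref{gibbs}. Also $|\hat w|+|\nabla\hat w|\le C$, and
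$$\mathcal E\le C\lambda^2\big(\lambda^{-2}+|(\lambda^2)''|\big)^q+Cd\lambda^2(\Lambda\lambda^{-2})^q .$$
Since $(\lambda^2)''$ is bounded and supported in two unit intervals, $\int\mathcal E\,d\tau\le CL^2$.

\emph{Sweeping.} Let $j=\lceil\nu M/2\rceil$ and $M'=M+2j/\nu$. Since $\nu M\to\infty$, we have $M'\in[2M,3M]$ and $jP\le CL^{p+1}r$. Let $\sigma(\tau)$ increase from $0$ to $jP$ on $[0,\tau_2]$, with $\sigma'=\vartheta(\tau)\vartheta(\tau_2-\tau)$. With $(\rho,w,\psi)$ from Lemma \ref{sweep}, put
$$\hat\rho=\rho(\sigma,\cdot),\qquad \hat\psi=\psi(\sigma,\cdot),\qquad \hat w=\frac{2\sigma}P+\sigma'\Big(w(\sigma,\cdot)-\frac{2\sigma}P\Big).$$
Then $\mathcal R\le L^{-\ell}$. We have $\mathcal E\le CL^2$ on the first and last unit intervals, and $\mathcal E\le CL^{2-2q-\varepsilon_0}$ in between. The triple starts at $(\rho_0,0,\Lambda\chi)$ and ends at $(\rho_0,2j,\Lambda\chi)$.

\emph{Expansion.} Use the formulas of the contraction with $\lambda$ run backwards, and add $2j$ to $\hat w$. The estimates are the same. At the end, $v=M'-\psi_r$ and $u^*=U(rL)^{-2}\rho_0(\cdot/r)$.

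In the variable $t$, the three parts together last at most $C(L^2+L^{p+1}r)/(VL)\le Cr$. By \eqref{prepared}, \eqref{scaling} and \eqref{kato}, $\|u-u^*\|_1\le CL^{p+1-\ell}$ throughout. We fix $\ell$ so large that \eqref{interp} gives $\|u-u^*\|_s\le L^{-2p}$. Since $u^*\le CL^2$, it follows that $\|u^p-(u^*)^p\|_q\le1$.

As $p+3-2q-\varepsilon_0\ge2$, the three parts satisfy $\int\mathcal E\,d\tau\le CL^{p+3-2q-\varepsilon_0}$. By \eqref{scaling}, this step contributes to \eqref{cost} at most
$$Cr+\frac{CV^{2q}}{VL^3}\int\mathcal E\,d\tau\le CL^{(2p-2)q-\varepsilon_0}=CM^qr .$$

\step5 \emph{Removing the potential.}
During a time $r$, take $v=M'-\beta\psi_r$, where $\beta(t)$ goes linearly from $1$ to $0$. The function $\bar u=U(rL)^{-2}e^{\beta(\psi_r-\Lambda)}$ satisfies $\nabla\bar u+\bar u\nabla v=0$ and $\partial_t\bar u\ge0$. Initially $\bar u\ge u^*$. By \eqref{kato}, $\|(u-\bar u)_+\|_1\le CL^{p+1-\ell}$. By \eqref{interp}, $\|u\|_s\le Cr^{-2}+1\le r^{-4}$. So \eqref{ind} holds at the final time $t_1$.

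\step6 \emph{The remaining cost.}
Steps 1, 2, 3 and 5 together last at most $Cr$. During them,
$$|\partial_tv|+|\Delta\log h|\le Cr^{-6},\qquad \|u^p\|_q\le Cr^{-4p},$$
$$\|\Delta\psi_r\|_q\le C\Lambda(rd)^{-2}d^{1/q}=C\Lambda r^{-3}d^{1/q}M .$$
We have $r^{-6}\le L$, $M\ge L^p$, and $d^{1/q}\le1/L$ because $p-1>q$. So all these quantities are at most $CM$, and \eqref{cost} follows.
\end{proof}

\subsection{Proof of Theorem \ref{blowup}}
\step1 \emph{Large constant $v_0$.}
Let $v_0\equiv M_0$. If $M_0$ is large, then $u_0$ satisfies \eqref{ind}. The right sides of \eqref{ind} increase with $M$, so Lemma \ref{stage} can be applied again and again. We obtain levels $M_{i+1}\in[2M_i,3M_i]$ and consecutive time intervals with lengths between $r_i$ and $Cr_i$, where
$$r_i=M_i^{-\gamma},\qquad \gamma=\frac{\varepsilon_1}{2p-2-\varepsilon_1}\in(0,1).$$
These intervals fill some $[0,T^*)$ with $T^*\le C\sum_ir_i\le CM_0^{-\gamma}$. The concatenated pair $(u,v)$ belongs to $X_2\times X_q$ on $(0,T')$ for every $T'<T^*$. Define
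\begin{equation}\label{f}
f=1+\frac{\partial_tv-\Delta v-u^p}v\quad\text{for }t<T^*,\qquad f=0\quad\text{for }t\ge T^* .
\end{equation}
Then \eqref{eq1} holds for $t<T^*$. On the $i$-th interval $v\ge M_i/2$, so \eqref{cost} gives
$$\int_0^{T^*}\!\!\int_\Omega|f|^q\le C\sum_ir_i\le CM_0^{-\gamma}.$$
Since $M_i\to\infty$ and $\sum_iM_ir_i=\infty$, we obtain \eqref{bu}. This proves the theorem for large constant $v_0$, including its last assertion.

\step2 \emph{General data.}
Let $(u^0,v^0)$ be the strong solution with $f=0$, given by Theorem \ref{existence}(c). Since $m_0>0$ and the Neumann heat kernel is positive, Duhamel's formula shows that $v^0\ge c>0$ on $[T/4,T/2]\times\overline\Omega$. On $[0,T/2]$ put
$$v=(1-\beta)v^0+\beta M_0,\qquad \beta=\vartheta(4t/T-1).$$
Let $u$ be given by Lemma \ref{linear}. Take $f=0$ for $t<T/4$, and define $f$ by the first formula in \eqref{f} on $[T/4,T/2]$. Then $f\in L^q((0,T/2)\times\Omega)$ and \eqref{eq1} holds.

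The gradient $\nabla v=(1-\beta)\nabla v^0$ does not depend on $M_0$, so neither does $u(T/2)$. For $M_0$ large, Step 1 therefore applies to the data $(u(T/2),M_0)$ and gives \eqref{bu} at a time $T^*<T$. By uniqueness, a strong solution in $(0,T)$ would coincide with this one on $(0,T^*)$. That is impossible, because $X_q\subset C(\overline Q)$.\qed

\end{document}
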